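# Answering a Belief Net Query from the Smallest Possible Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard estimators of a query $P(C=c\mid \mathbf E=\mathbf e)$ work from tables of counts. The empirical frequency uses one table, over $C$ and all of the evidence. A fitted belief net uses one table for each node and its parents. Either kind can be too large to fill. We ask how few variables each table needs if *any* method may be used to combine the tables. The answer is the largest number $w$ of disjoint paths, in the moral ancestral graph, from a relevant family to the query and evidence variables. A polynomial-time algorithm finds tables of at most $w$ variables that give the response by an explicit formula. Conversely, if every variable has at least three values, all smaller tables together do not fix the response within any constant factor. "Three" cannot be replaced by "two". For polytrees, we also characterize exactly which *given* collections of tables determine a query, and show that testing this is PSPACE-complete.

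## 1 Introduction

Suppose a disease $C$ can affect $k$ organs. In organ $i$ it disturbs $m$ quantities $Z_{i1},\dots,Z_{im}$, which together produce a symptom $E_i$. A clinic wants to estimate $P(C\mid E_1,\dots,E_k)$ from its patient records.

Greiner, Schuurmans and O'Brien [GSO02] compare two ways to do this. Their $\mathrm{ML}_Q$ uses the empirical frequency, and so tabulates $k+1$ variables together. Their $\mathrm{ML}_\Theta$ fits the belief net, and so tabulates $m+1$. In both cases most cells stay empty until the sample is exponentially large. They propose to avoid such "0/0" entries by deleting arcs, and prove that finding the largest legal substructure is NP-hard.

Deleting an arc $Z_{ij}\to E_i$ will not help our clinic, as it asserts an independence that is generally false. Yet the two-variable tables $P(C,E_i)$ suffice, since summing out the $Z_{ij}$ leaves a naïve-bayes net. In a general structure it is much less clear what to sum out. It is also unclear that summing out is the best we can do: §4 shows that tables can determine a response in far more indirect ways.

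This paper therefore asks for the least number of variables that must be counted together, given

- a correct belief net structure,
- a single query, and
- complete freedom in choosing and combining the tables.

The same number tells the clinic how many measurements it must be prepared to make on one patient.

§2 gives the definitions. §3 contains the main result, an exact answer with an efficient algorithm that attains it. §4 considers tables that someone else has chosen, and §5 discusses earlier work. The longer proofs appear in the Appendix.

## 2 Foundations

Let $G$ be a directed acyclic graph on $n$ variables with finite domains, and fix a topological order. The *family* $\mathrm{fa}(v)$ consists of $v$ and its parents, and $\mathrm{fa}(S)=\bigcup_{v\in S}\mathrm{fa}(v)$. A *net* is a strictly positive distribution $P=\prod_v\theta_v$, where $\theta_v$ is the conditional probability table (CPtable) of $v$ given its parents.

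The *table* on a set $M$ of variables is the marginal $P(M)$, and its *size* is $|M|$. The *query* is $P(C\mid\mathbf E)$, where $C\notin\mathbf E$. Each number $P(c\mid\mathbf e)$ is a *response*.

**Definition 1** *A collection of tables* determines *the query if any two nets on $G$ that agree on these tables also agree on $P(C\mid \mathbf E)$.*

This places no restriction on how the response is computed. If it fails, no estimator based on those tables is consistent for all nets.

**Definition 2** *Given $G$ and the query:*

⋆ *The* terminals *are $T=\{C\}\cup\mathbf E$. The set $A$ consists of the terminals and their ancestors.*

⋆ *The* moral graph *$G^m$ has vertex set $A$. It joins two variables if both lie in the family of some node of $A$.*

⋆ *$D$ is the connected component of $C$ in $G^m-\mathbf E$. The* relevant *nodes are $R=\{v\in A:\mathrm{fa}(v)\cap D\neq\emptyset\}$.*

⋆ *A* block *is a subset $S\subseteq R$. Its* boundary *is*
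$$\partial S=\mathrm{fa}(S)\cap\big(T\cup \mathrm{fa}(A\setminus S)\big).$$
*Its* interior *is $\mathrm{fa}(S)\setminus\partial S$, which is a subset of $S$. Its* factor *$\phi_S$ is $\prod_{v\in S}\theta_v$ summed over the interior, and is a function of $\partial S$.*

Each family is a clique of $G^m$, so $\mathrm{fa}(R)\subseteq D\cup\mathbf E$, and the interior of $R$ is $D\setminus\{C\}$. The CPtables of $A\setminus R$ do not mention $D$, so they cancel from the response:
$$P(c\mid\mathbf e)=\frac{\phi_R(c,\mathbf e)}{\sum_{c'}\phi_R(c',\mathbf e)}.\tag{1}$$

However large the CPtables inside a block are, its factor can be read from the table on its boundary. This is a form of Tian and Pearl's factorization [TP02].

**Observation 3** *Let $\partial S_{<v}$ be the members of $\partial S$ that precede $v$. Then*
$$\phi_S=\prod_{v\in S\cap\partial S}P(v\mid \partial S_{<v}).$$

**Proof:** Let $A_j$ be the first $j$ nodes of $A$. Let $\phi_j$ be $\prod_{v\in A_j\cap S}\theta_v$ summed over the interior variables in $A_j$. Let $\psi_j$ be $\prod_{v\in A_j\setminus S}\theta_v$ summed over $A_j\setminus\mathrm{fa}(S)$. Neither product mentions a variable summed in the other, so $P(\partial S\cap A_j)=\phi_j\psi_j$.

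Let $v$ be the $j$th node. If $v\notin S$, then $\phi_j=\phi_{j-1}$. If $v\in S$, then $\psi_j=\psi_{j-1}$, so $\phi_j/\phi_{j-1}$ equals $P(v\mid\partial S_{<v})$ when $v\in\partial S$, and equals 1 otherwise. Now multiply over $j$. ∎

**Our Goal:** We seek the least $k$ such that tables of size at most $k$ determine the query. Unlike [GSO02], we require consistency rather than unbiasedness.

## 3 Dealing with Tables We Can Choose

Below, paths lie in $G^m$ and may consist of a single vertex. Disjoint paths share no vertex, not even an endpoint. A set *separates* $\mathrm{fa}(v)$ from $T$ if it meets every path between them.

**Definition 4** *Let $\kappa(v)$ be the largest number of disjoint paths from $\mathrm{fa}(v)$ to $T$. The* width *of the query is $w=\max_{v\in R}\kappa(v)$.*

The width is at most $|T|$, the size used by $\mathrm{ML}_Q$. It is also at most the largest family size, which is the size used by $\mathrm{ML}_\Theta$. In the clinic's example, $w=2$.

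**Theorem 5** *For every structure and every query:*

*(a) For all domains, the query is determined by at most $n$ tables of size at most $w$. These tables can be chosen in time polynomial in $n$.*

*(b) Suppose every variable has at least three values. For every $c$, $\mathbf e$ and $L$, there are nets $P$ and $Q$ that agree on every table of size less than $w$, but have $P(c\mid\mathbf e)>L\cdot Q(c\mid\mathbf e)$.*

### 3.1 An Optimal Reduction

**Estimation Algorithm $\mathrm{ML}_{\rm cut}$:**

1. For each $v\in R$, use a maximum flow to find a smallest set $M_v$ separating $\mathrm{fa}(v)$ from $T$. Let $I_v$ be the set of vertices reachable from $\mathrm{fa}(v)\setminus M_v$ in $G^m-M_v$. Form the block
$$S_v=\{v\}\cup\{u\in A:\mathrm{fa}(u)\cap I_v\ne\emptyset\}.$$
2. While two blocks $S,S'$ overlap, replace $S$ by $S\setminus S'$ or replace $S'$ by $S'\setminus S$. Choose a replacement that does not increase the size of that block's boundary.
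3. Tabulate the boundary of each resulting block. Insert the observed conditional frequencies into
$$\phi_R=\sum\ \prod_S\ \prod_{v\in S\cap\partial S}P(v\mid\partial S_{<v}),\tag{2}$$
where the sum is over the non-terminal boundary variables. Return the ratio (1).

Thus $\mathrm{ML}_{\rm cut}$ runs $\mathrm{ML}_\Theta$ on a new structure, in which each $v\in S\cap\partial S$ has parents $\partial S_{<v}$. This structure may contain arcs that $G$ does not.

**Proof of Theorem 5(a):** By Menger's theorem, $|M_v|=\kappa(v)\le w$. The set $I_v$ contains no terminal. As $\mathrm{fa}(v)\subseteq D\cup\mathbf E$, this gives $I_v\subseteq D$, and hence $S_v\subseteq R$. Moreover $\mathrm{fa}(S_v)\subseteq I_v\cup M_v$, and every variable of $I_v$ is interior to $S_v$. So $\partial S_v\subseteq M_v$, and Step 1 covers $R$ by blocks whose boundaries have size at most $w$.

Step 2 always has a suitable replacement, because
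$$|\partial(S\setminus S')|+|\partial(S'\setminus S)|\le|\partial S|+|\partial S'|.\tag{3}$$
To verify (3), fix a variable $u$. Let $N$ be the set of nodes of $A$ whose families contain $u$, together with a dummy element if $u\in T$. Then $u\in\partial S$ iff $N$ has elements both inside and outside $S$. If $u$ counts twice on the left, then $N$ meets both $S\setminus S'$ and $S'\setminus S$, so $u$ counts twice on the right. If $u$ does not count on the right, then $N$ lies in one cell of the Venn diagram of $S$ and $S'$, so $u$ does not count on the left.

Each replacement preserves the union of the blocks and lowers their total size. After at most $n^2$ replacements, the blocks partition $R$. Summing out each interior separately and applying Observation 3 gives (2). ∎

### 3.2 Smaller Tables Fail

The lower bound hides one bit in the CPtable of a node $v$. Relabelling the values along any one of several paths reverses this bit, so a table that misses a path cannot see it. The difficulty is that the paths may pass between co-parents, and the bit must still affect the response. We handle all such steps together, using a single "failure" value that the queried event rules out.

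**Lemma 6** *Let $v\in A$, and let $\pi_1,\dots,\pi_m$ be paths from $\mathrm{fa}(v)$ to $T$, not necessarily disjoint, where $\pi_1$ avoids $\mathbf E$. Suppose each $u\in A$ lies on $m_u$ of the paths and has more than $2^{m_u}$ values. Then for every $c$, $\mathbf e$ and $L$ there are nets $P,Q$ with $P(c\mid\mathbf e)>L\cdot Q(c\mid\mathbf e)$ that agree on every table missing at least one of the paths.*

**Proof:** Make the variables outside $A$ independent and uniform. For $u\in A$, call $2^{m_u}$ of its values *good*, and label them by vectors of signs, with one sign for each path through $u$. For a terminal, let the queried value be the all-plus good value. Call one further value $\bot$. Assign each edge of each path to a node of $A$ whose family contains both of its ends.

For $\sigma=\pm1$, define $P_\sigma$ as follows. Each node $u\in A$ proposes a good value uniformly at random. It takes that value if the following tests pass, and otherwise takes $\bot$:

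- All of its parents are good.
- For each $i$, every edge of $\pi_i$ assigned to $u$ has the same $i$th sign at both ends.
- If $u=v$, the product over $i$ of the $i$th sign at the first vertex of $\pi_i$ is $\sigma$.

Finally, mix every CPtable row with the uniform distribution, giving the latter weight $\eta>0$.

Reverse the $i$th sign at every vertex of $\pi_i$. This preserves the proposals, the noise and the first two tests, and it replaces $\sigma$ by $-\sigma$ in the third. It therefore carries $P_+$ to $P_-$. So the two nets agree on every table that misses $\pi_i$. In particular, $P_+(\mathbf e)=P_-(\mathbf e)$.

Now set $\eta=0$. If the terminals are good, the first test forces all of $A$ to be good. By the second test, the $i$th sign is then constant along $\pi_i$. On the event $(c,\mathbf e)$ all of these signs are plus, so the third test gives $P_-(c,\mathbf e)=0$. The all-plus assignment shows that $P_+(c,\mathbf e)>0$. By continuity,
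$$\frac{P_+(c\mid\mathbf e)}{P_-(c\mid\mathbf e)}=\frac{P_+(c,\mathbf e)}{P_-(c,\mathbf e)}\longrightarrow\infty\qquad\text{as }\eta\to0.\qquad∎$$

**Proof of Theorem 5(b):** Choose $v\in R$ with $\kappa(v)=w$. Consider flows from $\mathrm{fa}(v)$ with unit vertex capacities, where each terminal can send flow only to a common sink. The maximum flow is $w$, as any path can be cut off at its first terminal.

Since $v$ is relevant, some path from $\mathrm{fa}(v)$ to $C$ avoids $\mathbf E$. Start with this path and augment. Augmentation never removes flow from an arc into the sink, so we obtain $w$ disjoint paths, one of which ends at $C$ and avoids $\mathbf E$. Every $m_u$ is at most 1, so Lemma 6 applies. A table of size less than $w$ misses one of the paths. ∎

Theorem 5 has several consequences, and two limits.

**(1) Sample size.** Suppose every cell of the chosen tables has probability at least $\gamma$. If all CPtable entries are at least $\alpha$, we may take $\gamma=\alpha^w$. Let $0<\epsilon\le1$, and fill each table from
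$$N\ \ge\ \frac{75\,n^2}{\gamma\epsilon^2}\,\ln\frac{2n}{\gamma\delta}$$
independent records. Then, with probability at least $1-\delta$, every response of $\mathrm{ML}_{\rm cut}$ is defined and is within a factor $e^{\epsilon}$ of the truth.

To see this, note that there are at most $n/\gamma$ cells. By the Chernoff and union bounds, with that probability all have relative error at most $x=\epsilon/(5n)$. Each conditional frequency is then correct within a factor $\rho=(1+x)/(1-x)$. The ratio (1) is therefore correct within a factor $\rho^{2n}\le e^\epsilon$.

Different tables may use different records, so $w$ measurements per patient suffice. By contrast, an estimator limited to $w-1$ measurements per patient sees identically distributed data under the two nets of Theorem 5(b). This holds even if it chooses each measurement after seeing the earlier results, as the probability of each sequence of results for a patient is an entry of a table of size less than $w$.

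**(2) Costs.** Give each variable a cost in $[0,\infty]$, with $\infty$ for a variable that cannot be measured. Let the cost of a table be the total cost of its variables.

**Corollary 7** *Among the collections that determine the query for all finite domains, the least possible cost of the most expensive table is*
$$\max_{v\in R}\ \min\{\mathrm{cost}(M): M\text{ separates }\mathrm{fa}(v)\text{ from }T\}.$$

**Proof:** We proved (3) one variable at a time, so it holds with costs, and $\mathrm{ML}_{\rm cut}$ attains this value by using cheapest separators. Conversely, suppose that for some $v\in R$ no table separates $\mathrm{fa}(v)$ from $T$. Choose one path avoiding $\mathbf E$, and one path avoiding each table. Lemma 6 then shows that the query is not determined. ∎

**(3) Binary variables.** The third value in Theorem 5(b) is unnecessary in the usual diagnostic networks, but it is needed in general. Call a structure *two-layer* if every arc goes from a root (a disease) to a leaf (a finding).

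**Theorem 8** *Suppose all variables are binary. The conclusion of Theorem 5(b) still holds for every two-layer structure. However, there is a query of width 4, in a structure with eight nodes, that is determined by the tables of size 3.*

**(4) Inference.** Choosing the tables takes polynomial time. Evaluating (2) is still a belief net inference, and can be expensive.

## 4 Dealing with Tables We Are Given

Sometimes the tables are fixed in advance. They may have been published by earlier studies, or they may be the ones that our sample happens to fill. In this section, "determine" means "determine for all finite domains".

One might expect that the only useful step is to partition $R$ into blocks whose boundaries fit inside the tables. This is false. We can also take blocks *away*.

**Definition 9** *A* move *is a nonempty block whose boundary lies within one of the given tables. From a set $U\subseteq R$ we may add a move that is disjoint from $U$, or remove a move that is contained in $U$. A set is* reachable *if some sequence of these steps produces it from $\emptyset$.*

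For example, take the chain $E\to Y\to Z\to C$, the query $P(C\mid E)$, and the tables on $\{E,Z\}$, $\{Y,Z\}$ and $\{Y,C\}$. The corresponding moves are $\{Y,Z\}$, $\{Z\}$ and $\{Z,C\}$. No selection of these partitions $R=\{Y,Z,C\}$. Nevertheless $R$ is reachable:
$$\emptyset\ \to\ \{Y,Z\}\ \to\ \{Y\}\ \to\ \{Y,Z,C\}.$$

**Theorem 10** *If $R$ is reachable, the tables determine the query. If $G$ is a polytree, the converse also holds.*

The theorem needs no rank or genericity assumption. In the example, $Y$ may have many more values than $Z$. Unfortunately, the criterion is hard to test.

**Theorem 11** *It is PSPACE-complete to decide whether given tables determine a query in a polytree. This holds even for the inverted-naïve-bayes structure with an evidence variable above each parent of $C$, that is, with arcs $E_k\to Z_k\to C$.*

So the ways of combining tables are rich enough to simulate any polynomial-space computation. By Theorem 5, none of them saves even one variable over $\mathrm{ML}_{\rm cut}$.

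## 5 Related Results

Our starting point is the reduction of [GSO02], which keeps as large a subgraph as a particular sample allows. We permit new arcs and minimize the size of the tables, so their NP-hardness result does not apply to our problem.

Other reductions have different aims. Pruning [BB90] discards the part of a net that cannot affect the response, which is essentially (1). Work on collapsibility [XG09, DSLL26] removes variables without changing a fitted estimate. Guo, Perković and Rotnitzky [GPR23] remove variables without changing the efficiency bound for a causal effect. Yang and Mishra [YM25] find a compact net after a *specified* set is summed out. To our knowledge, no earlier result identifies the least table size for a query over all ways of using the tables.

Identification from given marginals has been studied in the more general causal setting. Lee and Bareinboim [LB20] give a sufficient graphical criterion, and Tikka, Hyttinen and Karvanen [THK21] give a sound search over the do-calculus. Kivva, Novik and Kiyavash [KNK26] show that the do-calculus is incomplete for arbitrary marginal inputs. The failure of such a search therefore does not in general prove a lower bound, whereas Theorems 5(b) and 10 construct indistinguishable nets. Removing a move plays the role of the matrix inversions in spectral and proxy methods [HKZ12, MGT18], which assume rank conditions.

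Learning from a few attributes per record goes back to Ben-David and Dichterman [BD98]. The closest analogue of Theorem 5 that we know is due to Korhonen, Fomin and Parviainen [KFP24]. They show that the maximum pairwise connectivity governs the size of the independence tests needed to learn the *structure* of a Markov network.

Several of our tools are borrowed. Acid and de Campos [AC96] find minimum d-separators by flows in the moral graph. Step 2 of $\mathrm{ML}_{\rm cut}$ is the uncrossing that Svitkina and Tardos [ST04] use for min-max cuts. Parity constructions are standard in non-identifiability proofs [SP06]. The proof of Theorem 10 uses the correspondence between reversible rewriting and binomial ideals [MM82]. The proof of Theorem 11 uses the fact that a deterministic machine can safely be allowed to run backwards [LP82].

## 6 Conclusion

### 6.1 Future work

Our results leave several questions.

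1. We have not found the least table size for binary variables in general structures. Is it always at least a constant fraction of $w$?
2. Many partitions may attain the width. Which of them gives the least variance?
3. Our lower bounds are worst-case, and smaller tables may suffice for generic parameters.
4. The counterexamples for Theorem 10 use very large domains. The criterion may change when the domains are fixed.

### 6.2 Contributions

We have determined how many variables must be counted together to answer a query in a known belief net structure. Whenever the variables have at least three values, this number is the width, which can be computed by maximum flows. An explicit reduced net attains it, and no method can do with smaller tables. The result extends to arbitrary measurement costs, and it can fail for binary variables. For polytrees we have also characterized every sufficient collection of tables. There, choosing an optimal collection takes polynomial time, while checking a given one is PSPACE-complete.

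## A Proofs

**Proof of Theorem 8:** All values are $\pm1$.

*Two-layer structures.* The case $w=1$ is trivial. Otherwise take $v$ and the paths from the proof of Theorem 5(b); here $v$ is a finding. Every finding in $A$ is a terminal, so a finding can occur on a path only as its last vertex. Assign each path edge to a finding in $A$ whose family contains both ends.

Let the roots, and all variables outside $A$, be uniform. Let each finding in $A$ be the product, with multiplicity, of the roots at the ends of its assigned edges. For the finding $v$, multiply also by $\sigma$ and by every root that starts a path.

Negating all the variables on one path carries $P_+$ to $P_-$. Now multiply all of the defining equations. Each non-terminal root on a path occurs twice, so a product of terminals equals $\sigma$. Thus $P_+(T)$ and $P_-(T)$ have disjoint supports. Relabel values so that $P_+(c,\mathbf e)>0$, add uniform noise, and conclude as in Lemma 6.

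*The eight-node structure.* The roots are $U_1,U_2,E_1,E_2$. For $i=1,2$, node $Y_i$ has parents $U_i,E_i$. Node $E_0$ has parents $Y_1,Y_2$, and $C$ has parents $U_1,U_2,E_0$. The query is $P(C\mid E_0,E_1,E_2)$. The paths $(C)$, $(E_0)$, $(U_1,E_1)$ and $(U_2,E_2)$ show that $w=4$.

Let $P$ and $Q$ agree on all tables of size 3. They then share every CPtable except possibly that of $C$. Write $u=(u_1,u_2)$, and write $t$ for the value of $E_0$. The function $(P-Q)(C=1,u,t)$ sums to zero in each argument, so it equals $\Delta\, u_1u_2t$ for a constant $\Delta$. If $\Delta=0$ then $P=Q$, so assume $\Delta\ne0$.

For a function $g$ of the variables other than $C$, the expectations of $g\cdot\mathbf 1[C=1]$ under $P$ and $Q$ differ by $\Delta\,\Lambda(g)$, where
$$\Lambda(g)=\sum_{u,t}u_1u_2t\;\mathbb E[g\mid u,t].$$
Hence $\Lambda$ vanishes on every function of two variables. Put $\tilde E_i=E_i-\mathbb E[E_i]$. It suffices to show that $\Lambda(\tilde E_1\tilde E_2E_0)=0$, as $\Lambda$ then vanishes on all functions of the evidence.

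Write $\mathbb E[E_0\mid Y_1,Y_2]=\alpha_0+\alpha_1Y_1+\alpha_2Y_2+\beta Y_1Y_2$, and define the following functions of $u$:
$$m_i=\mathbb E[Y_i\mid u_i],\qquad \gamma_i=\mathbb E[Y_i\tilde E_i\mid u_i],\qquad h_i=\alpha_i+\beta m_{3-i},$$
$$H=\mathbb E[E_0\mid u],\qquad J=2/(1-H^2).$$
Positivity gives $|m_i|<1$ and $|H|<1$. If $\mathbb E[g\mid u]=0$, then $\mathbb E[g\mid u,t]=t\,\mathbb E[gE_0\mid u]/(1+tH)$, and so
$$\Lambda(g)=\sum_u u_1u_2\,J\,\mathbb E[gE_0\mid u],\qquad \Lambda(gE_0)=-\sum_u u_1u_2\,JH\,\mathbb E[gE_0\mid u].\tag{4}$$
For $g=Y_i-m_i$, $g=\tilde E_i$ and $g=\tilde E_1\tilde E_2$, the values of $\mathbb E[gE_0\mid u]$ are $(1-m_i^2)h_i$, $\gamma_ih_i$ and $\beta\gamma_1\gamma_2$, respectively. Since $\Lambda(\tilde E_1\tilde E_2)=0$, we are done if $\beta=0$ or if $H$ is constant. Assume neither holds.

Multiplying $Y_i-m_i$ or $\tilde E_i$ by a function of one variable gives a sum of functions of two variables, on which $\Lambda$ vanishes. Taking functions of $U_1$, and then of $U_2$, (4) shows that
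$$a_i=(1-m_i^2)h_iJ\qquad\text{and}\qquad b_i=\gamma_ih_iJ$$
do not depend on $u$. Multiplying $Y_1-m_1$ by $E_0$ gives
$$0=a_1\sum_uu_1u_2H=a_1\,\beta\,\big(m_1(1)-m_1(-1)\big)\big(m_2(1)-m_2(-1)\big).$$
If $m_2$ is not constant, then $h_1\not\equiv0$, so $a_1\neq0$ and $m_1$ is constant. By symmetry, we may therefore assume that $m_2$ is constant.

Then $H$ depends only on $u_1$. As $H$ is not constant, neither is $m_1$. So $h_2\not\equiv0$ and $a_2\ne0$, and hence $\gamma_2=b_2(1-m_2^2)/a_2$ is constant. Thus $JH\gamma_1\gamma_2$ does not depend on $u_2$, and (4) gives $\Lambda(\tilde E_1\tilde E_2E_0)=0$. ∎

**Proof of Theorem 10:** Let $P$ and $Q$ agree on the tables. Let $F(U)$ be $\phi_R$ computed with $Q$'s CPtables on $U$ and $P$'s on $R\setminus U$. Suppose the move $S$ is disjoint from $U$. Its interior variables occur only in its own CPtables, so we may sum them out first. By Observation 3, $P$ and $Q$ have the same $\phi_S$, so $F(U\cup S)=F(U)$. If $R$ is reachable, then $F(R)=F(\emptyset)$, and the responses agree by (1).

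For the converse, suppose $G$ is a polytree and $R$ is not reachable.

*An algebra.* Take commuting symbols $a_v,b_v$ for $v\in R$, and write $a_S=\prod_{v\in S}a_v$ and $b_S=\prod_{v\in S}b_v$. Let $\mathcal A$ be the real polynomial algebra in these symbols, modulo the relations
$$a_v^2=a_vb_v=b_v^2=0\quad(v\in R),\qquad a_S=b_S\quad(S\text{ a move}).$$
It has finite dimension $d$, and we identify it with $\mathbb R^d$ by choosing a basis.

Define a linear functional $\lambda$ to be 1 on the monomials $a_{R\setminus U}b_U$ with $U$ reachable, and 0 on all other monomials. Let $\mu$ be a monomial and $S$ a move. Either $\mu a_S$ and $\mu b_S$ both have the form $a_{R\setminus U}b_U$, for two sets $U$ that differ by the move $S$, or neither has this form. So $\lambda$ is well defined on $\mathcal A$. It satisfies $\lambda(a_R)=1$ and $\lambda(b_R)=0$.

*Two nets.* Let $\tau$ be the graph on $R$ formed by the arcs $u\to u'$ of $G$ with $u\in D$ and $u'\in A$. Each $v\in R$ equals, or is adjacent in $\tau$ to, every member of $\mathrm{fa}(v)\cap D$. As $D$ is connected in $G^m$, the graph $\tau$ is connected. It is therefore a tree. Root it at $C$, ignoring the directions of the arcs.

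The value of each variable will be a list of coordinates:

- Each arc $u\to u'$ of $\tau$ gives $u$ a coordinate $y\in\{\pm1\}^d\subset\mathcal A$.
- For each $v\in R$, each terminal in $\mathrm{fa}(v)$ gets a sign coordinate reserved for $v$. Let $s_v$ be the product of the signs reserved for $v$.

A variable with no coordinates gets one unused bit.

For $v\in R\setminus\{C\}$, let $y_0$ be the coordinate on its edge toward the root, and let $y_1,\dots,y_j$ be those on its other edges. For $C$, let $y_1,\dots,y_j$ be the coordinates on all of its edges. With products taken in $\mathcal A$, put
$$g_v=s_v\,\langle y_0,\ a_vy_1\cdots y_j\rangle,\qquad g_C=s_C\,\lambda(a_Cy_1\cdots y_j).$$
Each $g_v$ is a function of $\mathrm{fa}(v)$. It is also linear in some coordinate of $v$ itself: a sign if $v$ is a terminal, and the coordinate of an outgoing arc otherwise. So for small $\eta>0$, the uniform CPtable multiplied by $1+\eta g_v$ is a positive CPtable. Let $P$ use these CPtables on $R$, and uniform ones elsewhere. Define $Q$ in the same way, with the same $\eta$ and with $b_v$ in place of $a_v$.

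Relative to the uniform distribution, $P$ has density
$$\sum_{U\subseteq R}\eta^{|U|}\prod_{v\in U}g_v.\tag{5}$$
A uniform $y\in\{\pm1\}^d$ has mean zero and identity covariance. Hence, if $S$ is a subtree of $\tau$, averaging $\prod_{v\in S}g_v$ over the coordinates on the edges within $S$ gives
$$\Big(\prod_{v\in S}s_v\Big)\langle y_0,\ a_Sy_1\cdots y_j\rangle,\quad\text{or, if }C\in S,\quad\Big(\prod_{v\in S}s_v\Big)\lambda(a_Sy_1\cdots y_j).\tag{6}$$
Here the $y$'s are the coordinates on the edges that leave $S$, with $y_0$ toward the root.

*The tables agree.* Let $M$ be a given table, and average the term $U$ of (5) over the variables outside $M$.

First suppose some $u\in\partial U$ is outside $M$. If $u$ is a terminal, one of its signs occurs in exactly one factor. Otherwise $u\in D$, and $U$ contains some but not all of $u$ and its children in $A$. An arc out of $u$ then has exactly one end in $U$, so its coordinate occurs in exactly one factor. In either case the term averages to zero, under both nets.

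Now suppose $\partial U\subseteq M$. Any $u\in\mathrm{fa}(U)\setminus M$ is a non-terminal member of $D$, and it lies in $U$ together with all of its children in $A$. Split $U$ into the subtrees $S$ connected by the arcs out of such variables $u$. Each such $u$ is interior to its own subtree and is in no family of the others. So $\partial S\subseteq M$, and each $S$ is a move. The coordinates being averaged in this term are exactly those on the edges within the subtrees. The result is a product of expressions (6), and it is the same under $P$ and $Q$ because $a_S=b_S$.

*The responses differ.* Averaging over all edge coordinates removes every term of (5) except $U=\emptyset$ and $U=R$. Averaging over the signs of $C$ removes $U=R$ as well. All of these coordinates belong to variables in $D$, so $\mathbf E$ is uniform under both nets.

However, $\prod_{v\in R}s_v$ is a function of $T$. By (6), its mean is $\eta^{|R|}\lambda(a_R)\neq0$ under $P$, and $\eta^{|R|}\lambda(b_R)=0$ under $Q$. So $P(C\mid\mathbf E)\neq Q(C\mid\mathbf E)$. ∎

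**Proof of Theorem 11:** By Theorem 10, we can guess and check the moves one at a time, storing only the current set. Savitch's theorem then puts the problem in PSPACE.

*Encoding a set system.* Let $\mathcal S$ be a family of subsets of a finite set $K$. Take the structure with arcs $E_k\to Z_k\to C$ for $k\in K$, with all of the $E_k$ as evidence. For each $S\in\mathcal S\cup\{\emptyset\}$, supply the table on
$$\{C\}\cup\{E_k:k\in S\}\cup\{Z_k:k\notin S\}.$$
Here $R=\{C\}\cup\{Z_k:k\in K\}$, and the only move this table provides is $\{C\}\cup\{Z_k:k\in S\}$. In particular, $C$ can be added or removed at will. So the tables determine the query iff $K$ can be reached from $\emptyset$ by adding and removing members of $\mathcal S$. We show that this problem is PSPACE-hard.

*Encoding a machine.* Take a deterministic polynomial-space machine and an input. We may assume that every step moves the head and changes the scanned symbol, and that there is a unique accepting configuration, which has no successor.

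Represent a configuration by a set of *data* elements: one element $(i,a)$ for each cell $i$ and its symbol $a$, one element $(i,q)$ for the head position and state, and a fixed element $f$. Let $F$ represent the accepting configuration. Each transition at each position is a *rule* $r$, which replaces a two-element set $O_r$ by a disjoint two-element set $N_r$. Add a start rule with $O_r=\emptyset$ and with $N_r$ the initial configuration.

Let $K$ consist of the data elements, two further elements $\ell$ and $g$, and two *markers* $m_r,m_r'$ for each rule. For each rule, $\mathcal S$ contains
$$\{\ell,m_r,m'_r\}\cup O_r\qquad\text{and}\qquad\{\ell,m_r,m'_r\}\cup N_r.$$
It also contains
$$S_1=\{\ell,g\}\cup\{\text{all }m_r\}\cup(\text{data}\setminus F),\qquad S_2=\{\ell,g\}\cup F,\qquad S_3=\{\ell,g\}\cup\{\text{all }m'_r\}.$$

*If the machine accepts.* We can apply a rule by adding its second set and then removing its first, so $F$ is reachable. Adding $S_1$, removing $S_2$ and adding $S_3$ leads from $F$ to $K\setminus F$. Steps are reversible, and complementation takes legal steps to legal steps. Since $F$ is connected to $\emptyset$, the set $K\setminus F$ is connected to $K$. Hence $K$ is reachable.

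*If it does not accept.* Let $\mathcal X$ consist of $\emptyset$ and the configurations connected to the initial one by forward and backward machine steps. By determinism, both kinds of step preserve eventual acceptance, so $F\notin\mathcal X$. All configurations have the same size, so no member of $\mathcal X$ contains $F$.

We claim that every reachable set is either some $X\in\mathcal X$, or a disjoint union $X\cup S$ with $X\in\mathcal X$ and $S\in\mathcal S$. Every member of $\mathcal S$ contains $\ell$. So from $X$ we can only add, and from $X\cup S$ we can only remove some $S'\subseteq X\cup S$. It remains to consider $S'\ne S$.

- Suppose $S$ belongs to a rule $r$. The markers and the absence of $g$ force $S'$ to be the other set of $r$. The result is $r$ applied to $X$, forward or backward, which lies in $\mathcal X$. For the start rule, the element $f$ ensures that a forward application has $X=\emptyset$.
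- Suppose $S$ is $S_1$, $S_2$ or $S_3$. The markers exclude every choice except $S'=S_2$. That choice would need $F\subseteq X$, which is impossible.

This proves the claim. None of these sets contains $g$ together with both markers of a rule, so $K$ is not reachable. ∎
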